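\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning against Hidden Finite-State Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy regret, under bandit feedback, against adaptive
adversaries whose memory is a finite automaton. Such an adversary can
remember an action forever. The player does not know the automaton,
never sees its state and cannot reset it, and the losses attached to
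its transitions change arbitrarily on every round. Suppose that
uniformly random play spends at least a $1/N$ fraction of its time in
each state. We show that the policy regret is then
$N^{\Ocal(1)}T^{2/3}$. Our main result assumes in addition that
repeating some known action eventually stops the state from changing,
as is the case for every bounded memory adversary. It gives a
polynomial-time player with regret $(N\log T)^{\Ocal(1)}T^{2/3}$
against the best policy that \emph{observes the hidden state}. The
exponent $2/3$ and a polynomial dependence on $N$ are both necessary.
The player infers exact quotients of the automaton, although no two
rounds need have the same losses.
\end{abstract}

\section{Introduction}

Online learning with bandit feedback is a game of $T$ rounds between a
randomized player, who has a set $\Acal$ of $K\ge2$ actions, and an
adversary. An \emph{adaptive} adversary fixes functions
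$f_t:\Acal^t\to[0,1]$ before play starts. On round $t$ the player picks
$X_t\in\Acal$, pays $f_t(X_{1:t})$, and observes only this number. His
\emph{policy regret} \cite{Merhav,ADT} is
\[
R_T=\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in\Acal}\sum_{t=1}^T f_t(x\ldots x).
\]
An unrestricted adversary can make this quantity linear in $T$
\cite{ADT}, so one asks how much adaptivity a player can withstand.

Cesa-Bianchi, Dekel and Shamir \cite{CDS} studied this question for a
hierarchy of adversaries, and pointed to further classes between the
oblivious and the adaptive as a direction for research. The strongest
learnable member of their hierarchy is the \emph{bounded memory
adversary}, for which $f_t$ depends only on the last $m+1$ actions.
This adversary is easy to control: by repeating an action $m$ times,
the player erases his past. The restriction concerns the age of what
the adversary remembers, and it excludes even a single bit of
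permanent memory.

We restrict only the amount that is remembered. A \emph{finite-state
adversary} has a deterministic automaton with a set $Q$ of $n$ states,
a start state $q_0$ and input alphabet $\Acal$. We write $qw$ for the
state reached from $q$ on the word $w$. The adversary also chooses
arbitrary functions $\ell_1,\ell_2,\ldots:Q\times\Acal\to[0,1]$, and sets
\[
f_t(x_{1:t})=\ell_t(q_0x_{1:t-1},\,x_t).
\]
The transitions and the state are both hidden from the player.

For example, consider a trader who can buy, sell or hold on each day.
His broker keeps a private score, which rises with each purchase and
falls with each sale, within fixed limits. The trader's loss depends on
his action, on the score and on the market. He does not know the
scoring rule, waiting does not clear the score, and a change in his
loss may be due either to the score or to the market.

We use two parameters. The automaton has \emph{size at most $N$} if it
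is strongly connected, $K\le N$, and the stationary distribution $\mu$
of the walk driven by uniformly random actions satisfies
$\mu(q)\ge1/N$ for all $q$. In particular, $n\le N$. If all states have
the same in-degree, then $\mu$ is uniform and we can take
$N=\max\{n,K\}$. This covers the broker, every strongly connected
permutation automaton, and the shift register with $K^m$ states that
implements a memory of size $m$.

An action $a$ \emph{settles with period $P$} if the length of every
cycle of the map $q\mapsto qa$ divides $P$. An idle action, such as
holding, settles with period $1$. So does every action of a bounded
memory adversary. Settling is much weaker than resetting, since the
state at which the automaton comes to rest may depend on the entire
past. In any automaton, every action settles with period
$\mathrm{lcm}(1,\ldots,n)=e^{\Ocal(n)}$.

We also strengthen the benchmark. Let $R_T^*$ be the regret against the
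best action sequence of the form $uvvv\ldots$ with $|u|\le N$ and
$1\le|v|\le N$. Clearly $R_T\le R_T^*$. Every policy $Q\to\Acal$
generates such a sequence, so $R_T^*$ also bounds the regret against
the best stationary policy that observes the state.

\subsection{The Current State of the Art}

Against bounded memory adversaries, mini-batching gives regret
$\Ocal(T^{2/3})$ \cite{Merhav,ADT}. A matching lower bound, which
already holds for switching costs, was proved in \cite{CDS} for
drifting losses and in \cite{DDKP}, up to a logarithm, for bounded
losses. Feng and Loh \cite{FL} settled the case left open in
\cite{CDS}, unit memory with full information, and Gan \cite{Gan}
determined the logarithmic factor for switching costs. Recent work on
policy regret in partially observable games \cite{Arora26} assumes a
time-invariant response to a bounded window of the player's policies.

If the automaton is known, our game is an adversarial deterministic
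Markov decision process. Efficient players for this case have regret
$\Ocal(T^{3/4})$ \cite{ADT2} and $\Ocal(T^{2/3})$ \cite{DH}. They need
the transition graph and the current state. For an unknown automaton
one can treat each pair of an automaton and a comparator as a bandit
arm. This keeps the exponent $2/3$, but both the regret and the running
time are exponential in $n$, even when $N=n$.

If the automaton is unknown but its outputs do not change with time,
the problem belongs to automata inference. Angluin \cite{Angluin}
learns automata from queries, and Rivest and Schapire \cite{RS} replace
resets by homing words. Dean et al.\ \cite{Dean} treat stochastic
outputs. Ron and Rubinfeld \cite{RR} learn automata of small cover time
without resets or a teacher, also under random noise, and Freund et
al.\ \cite{Freund} study repeated games against such automata. All of
these methods recognize a state by its outputs, or by their
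distribution. With adversarial losses, a state has no lasting output by
which it can be recognized.

Finally, Feige, Koren and Tennenholtz \cite{FKT} study a hidden state
with \emph{random} transitions and adversarial losses. Their hidden
bandit has two states and an idle action, yet it forces regret
$\Omega(T/\log^{3/2}T)$. Hence polynomial rates are impossible if we
drop the assumption that transitions are deterministic.

\subsection{Our Contribution}

\begin{table}
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
&switching cost&bounded memory&known automaton&hidden automaton&adaptive\\
\hline\hline
\rule{0pt}{3ex}$\widetilde\Ocal$&$T^{2/3}$&$T^{2/3}$&$T^{2/3}$&
$\boldsymbol{(NP)^{\Ocal(1)}T^{2/3}}$&$T$\\
\hline
\rule{0pt}{3ex}$\widetilde\Omega$&$T^{2/3}$&$T^{2/3}$&$T^{2/3}$&
$\boldsymbol{N^{1/3}T^{2/3}}$&$T$\\
\hline
\end{tabular}
\caption{Regret with bandit feedback. All upper bounds are attained in
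polynomial time. The bold entries concern $R_T^*$ and are proved here.
The other entries show only the dependence on $T$.}
\label{tbl}
\end{table}

Our results are as follows (see Table~\ref{tbl}).
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is a polynomial-time
player with $\E[R_T^*]\le(NP\log T)^{\Ocal(1)}T^{2/3}$. We know of no
earlier sublinear bound for this game that is polynomial in these
parameters, even for a computationally unbounded player.
\item For the usual policy regret no settling action is needed.
Theorem~\ref{thm:const} gives $\E[R_T]=\Ocal(N^7T^{2/3})$, with an
inefficient player.
\item Theorem~\ref{thm:lower} shows that a factor $N^{1/3}$ in front of
$T^{2/3}$ is unavoidable for $R_T^*$, even when $P=1$ and there are
only $\log_2N+1$ states.
\end{itemize}
Thus, when $P=1$, hiding both the graph and the state of an adversarial
deterministic decision process costs only a factor polynomial in $N$
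and $\log T$, in regret and in computation.

Every strongly connected automaton has size at most $nK^n$. For fixed
$K\ge3$ and large $T$, the minimax value of $R_T^*$ over all such
automata with $n$ states is therefore $2^{\Theta(n)}T^{2/3}$, up to
powers of $\log T$. Also, taking $N=\lceil\ln\ln T\rceil$ and
$P=\mathrm{lcm}(1,\ldots,N)$ gives a single efficient player whose
regret is $\widetilde\Ocal(T^{2/3})$ against every fixed strongly
connected automaton.

\section{Lower Bounds}

\subsection{$\widetilde\Omega(N^{1/3}T^{2/3})$ with an Idle Action}

A switching cost between two actions needs only two states, so the
exponent $2/3$ is inherited from \cite{CDS,DDKP}. The next theorem
shows that the size $N$ cannot be replaced by the number of states in
our main result.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $N=2^m$ and $T\ge\max\{N,6\}$. For every player there is a
finite-state adversary of size at most $N$, with at most $m+1$ states
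and three actions, one of which never changes the state, such that
\[
\E[R_T^*]\ge\frac{N^{1/3}T^{2/3}}{200\log_2T}-m-1 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, is a reduction from
\cite{DDKP}. The player names one of $2^m$ arms by typing its bits, and
pays for each keystroke. All arms but one have the same losses, so the
adversary needs only a string matcher for the name of the best arm.

\section{Upper Bounds}

Both upper bounds attach a clock to the automaton. For $c\ge1$, let
\[
S_c=\{(q_0w,\ |w|\bmod c):\ w\in\Acal^*\}.
\]
This is again an automaton. We call the second coordinate the
\emph{phase}. Each phase has at most $N$ states, and the phase just
before round $t$ is $r(t)=(t-1)\bmod c$. For $s=(q,r)$ we write
$\ell_t(s,x)=\ell_t(q,x)$.

\begin{lemma}\label{lem:hit}
Let the automaton have size at most $N$, and let $H\ge2N^3c^2$ be an
integer. Then $S_c$ is strongly connected. If $w$ has uniformly random
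letters and a length uniform in $\{0,\ldots,H\}$, then for all
$s,s'\in S_c$ we have $sw=s'$ with probability at least
$\alpha=1/(2H+2)$. If $s$ and $s'$ have the same phase, this also holds
when the length is a uniformly random multiple of $c$ in $[0,H]$.
\end{lemma}

\subsection{$\Ocal(T^{2/3})$ against Constant Actions}

\begin{theorem}\label{thm:const}
Given $N$ and $T$, there is a player with $\E[R_T]=\Ocal(N^7T^{2/3})$
against every finite-state adversary of size at most $N$.
\end{theorem}

Each pair of a candidate automaton and an action serves as an expert.
At the start of a block of rounds, the expert proposes a random word,
conditioned on rejoining the trajectory of its action in its own
automaton. By Lemma~\ref{lem:hit}, all of these proposals have bounded
density with respect to one distribution. Exponential weights then pays
only for the logarithm of the number of automata.
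Appendix~\ref{app:const} contains the details.

This argument enumerates all automata. It also does not extend to
$R_T^*$ with a polynomial bound, because proposals that repeat
exponentially many different words have no such common distribution. To
overcome both problems we learn the automaton.

\subsection{$\widetilde\Ocal(T^{2/3})$ against Policies that See the State, in Polynomial Time}

From now on the player knows $N$, $T\ge8$, and an action $a$ that
settles with a known period $P$. A quantity is \emph{polynomial} if it
is at most $(NP\log T)^{\Ocal(1)}$.

\begin{theorem}\label{thm:main}
There is a player who uses $T\,(NP\log T)^{\Ocal(1)}$ arithmetic
operations and attains
\[
\E[R_T^*]\le(NP\log T)^{\Ocal(1)}\,T^{2/3}
\]
against every finite-state adversary of size at most $N$ in which $a$
settles with period $P$.
\end{theorem}

The automaton itself cannot be identified, since the losses may never
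distinguish two of its states. The player instead keeps quotients of
it, and refines them when the losses require it.

\paragraph{Models and loops.}
Let $\Pcal=\{P,2P,\ldots,N^2P\}$. For $c\in\Pcal$, a \emph{model} $M_c$
is an equivalence relation $\sim$ on $S_c$ such that equivalent states
have the same phase, and $s\sim s'$ implies $sx\sim s'x$ for all
$x\in\Acal$. The player stores only the quotient automaton and the
class of the current state. Initially the classes are the phases.

A \emph{loop} is a triple $\gamma=(c,C,v)$, where $C$ is a class of
$M_c$ of phase $0$, $v\in\Acal^c$ and $Cv=C$. Its \emph{edge} at phase
$r$ is $(Cv_{1:r},v_{r+1})$. The player can steer the class of the
state. The next lemma lets him also make the position inside the class
nearly independent of the time and of the past.

\begin{lemma}\label{lem:control}
There is a polynomial $D$ with the following property. For any models,
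there are a distribution $\nu_C$ on each class $C$, a distribution
$\nu_\gamma$ on the class $C$ of each loop $\gamma=(c,C,v)$, and two
efficient procedures, which may be started from any state.
\begin{enumerate}
\item If $C$ has phase $r(t)$, then $\textsc{Visit}(C,x,t)$ uses rounds
$t-D+1,\ldots,t$. On round $t$ it plays $x$ from a state whose law is
within total variation $1/T$ of $\nu_C$.
\item On each round $t$ after its first $D$ rounds,
$\textsc{Follow}(\gamma)$ plays $v_{r(t)+1}$ from a state whose law is
within $1/T$ of the law of $sv_{1:r(t)}$, where $s$ has law $\nu_\gamma$.
\end{enumerate}
\end{lemma}

\paragraph{Probes.}
For an interval $I$ of rounds and a state $s\in S_c$ of phase $r$, define
\[
\Lambda_I(s,x)=\sum_{t\in I:\ r(t)=r}\ell_t(s,x),
\qquad
\Delta_c(I)=\max_{s\sim s',\ x\in\Acal}
\bigl|\Lambda_I(s,x)-\Lambda_I(s',x)\bigr| .
\]
Thus $\Delta_c(I)$ measures what $M_c$ fails to explain on $I$. Call
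the pair $(c,I)$ \emph{hot} if $\Delta_c(I)>B\sqrt{|I|}$, where $B$ is
given by the following lemma.

\begin{lemma}\label{lem:probe}
There are polynomials $B\ge1$ and $U$, and an efficient procedure
$\textsc{Probe}(c,I)$ that acts only during $I$, keeps some data
between calls, and may refine $M_c$. Given any history without
failures, a call fails with probability at most $3/T^2$. In any
sequence of calls without failures, each $M_c$ remains a model, and at
most $U$ calls refine a model or are made on a hot pair.
\end{lemma}

A probe repeats one word until the automaton cycles, as in
\cite{Dean,RR}. It inserts random waits between the repetitions, so
that every position of the word measures the same function $\Lambda_I$.
The word contains a whole observation table \cite{Angluin,RR} and many
copies of a candidate homing word \cite{RS}. Different probes see
unrelated functions $\Lambda_I$, so we never compare their
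measurements. We bound their total progress by a potential that
depends only on the transitions.

\paragraph{The strategy.}
By appending zero losses, assume that $T=\tau^3$ with $\tau$ a power of
two. Divide the rounds into $\tau$ \emph{frames}, and each frame into
$\tau$ \emph{slots} of $\tau$ rounds.

At the start of a frame, the player selects at most one pair $(c,I)$,
where $c\in\Pcal$ and $I$ is a dyadic interval inside the frame. Each
pair is selected with probability
\begin{equation}\label{eq:select}
\frac{\sqrt{|I|}}{4N^2\tau^2}.
\end{equation}
The length $2^j$ has total probability $2^{-j/2}/4$, and these numbers
sum to less than one. (Similar random schedules are used to detect
change in nonstationary bandits \cite{AGO}.) The slots that meet $I$
are reserved for $\textsc{Probe}(c,I)$, and their remaining rounds are
played arbitrarily. A refinement takes effect at the end of the frame.

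In the other slots, the player runs Hedge \cite{FS} on the set of all
loops with learning rate $1/(N^4\tau)$, and restarts it whenever a
model changes. As in \cite{CDS}, Hedge receives estimates from short
explorations at random times. In each such slot the player acts as follows.
\begin{enumerate}
\item Draw a loop $\gamma$ from Hedge. Draw uniformly a round $t$ of
the slot, a modulus $c\in\Pcal$, one of the $n'\le N$ classes $C$ of
$M_c$ with phase $r(t)$, and an action $x$.
\item If $t$ is among the first $D$ rounds of the slot, run
$\textsc{Follow}(\gamma)$ throughout, and give Hedge the loss vector
$\ghat=0$.
\item Otherwise, run $\textsc{Follow}(\gamma)$ up to round $t-D$, then
$\textsc{Visit}(C,x,t)$, and then start $\textsc{Follow}(\gamma)$ anew.
Let $y$ be the loss on round $t$. Give Hedge the loss
$\ghat(\gamma')=N^2n'Ky$ for each loop $\gamma'$ with modulus $c$ and
edge $(C,x)$, and the loss $0$ for all other loops.
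\end{enumerate}
The weight of a loop is a product of weights of its edges. Hence Hedge
can be sampled by dynamic programming over phases \cite{TW}, although
there are exponentially many loops.

The analysis rests on a dichotomy. If a frame contains few hot
intervals, the models explain its losses up to a polynomial multiple of
$\tau$. Otherwise, by (\ref{eq:select}), the probe is hot with
probability proportional to the unexplained loss, and at most $U$
probes are hot. The two lemmas are proved in
Appendices~\ref{app:control} and~\ref{app:probe}, and the theorem in
Appendix~\ref{app:main}.

\section{Discussion}

The rate $T^{2/3}$ does not require the adversary to forget. It
survives a permanent, hidden and unknown finite memory, provided that
the memory is updated deterministically and can be explored. With a
settling action, it is attained efficiently and against a benchmark
that sees this memory.

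Several questions remain. The polynomial in Theorem~\ref{thm:main} has
a large degree, far from the exponent $1/3$ in
Theorem~\ref{thm:lower}, and we have not tried to reduce it. We do not
know whether the dependence on $P$ is necessary:
Theorem~\ref{thm:const} removes it only for constant comparators and
without efficiency. Finally, although \cite{FKT} rules out polynomial
rates for general random transitions, it would be interesting to
identify the random automata that still allow them.

\newpage
\appendix
\noindent{\huge\bf Appendices}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following result of \cite{DDKP}. For $T\ge\max\{N,6\}$,
there are a random arm $\chi\in[N]$ and random losses
$L_t:[N]\to[0,1]$ with two properties. First, on each round all arms
other than $\chi$ have a common loss, which is at least $L_t(\chi)$.
Second, every bandit player who pays a unit cost per switch has
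expected regret at least $N^{1/3}T^{2/3}/(100\log_2T)$. The first round
counts as a switch.

Identify the arms with $\{0,1\}^m$ and let
$\Acal=\{0,1,\mathrm{idle}\}$. The \emph{current arm} consists of the
last $m$ bits played, starting from $0^m$. The state is the length of
the longest prefix of $\chi$ that is a suffix of the current arm. This
length determines all shorter prefixes that are suffixes, so together
with the next action it determines the next state. The automaton is a
quotient of the shift register. Hence it is strongly connected, and
each of its states has stationary probability at least $2^{-m}$.

Let $A_t$ be the current arm after round $t$, and charge
$\frac12\bigl(L_t(A_t)+\Ind{X_t\ne\mathrm{idle}}\bigr)$. Since
$A_t=\chi$ exactly when the new state is $m$, this is a function of
$t$, the previous state and the action.

A player for this game yields a bandit player who pulls $A_t$. If the
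former has total loss $Y$, the latter has total loss at most $2Y+1$,
including switches. The sequence that types $\chi$ and then idles has
loss at most $m+\frac12\sum_tL_t(\chi)$. The bound follows on average
over $(\chi,L)$, and hence for some realization. \qed

\section{Proofs of Lemma~\ref{lem:hit} and Theorem~\ref{thm:const}}\label{app:const}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Given $w$, choose $w'$ with $q_0ww'=q_0$. The word $(ww')^c$ leads from
$(q_0,0)$ through $(q_0w,|w|\bmod c)$ and back. So $S_c$ is strongly
connected.

The measure $\mu(q)/c$ is stationary for the random walk on
$Q\times\mathbb Z_c$. No mass leaves $S_c$, so none enters it. The
normalized restriction to $S_c$ is therefore stationary, and gives each
state mass at least $1/(Nc)$. The expected return time to any state $s$
is thus at most $Nc$. The walk moves from $s$ to $sx$ with probability
at least $1/K$, so the expected time to hit $s$ from $sx$ is at most
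$KNc\le N^2c$.

Any two states are joined by a path of length less than $Nc$. Summing
backwards along it bounds every expected hitting time by $N^3c^2$. By
Markov's inequality, the walk from $s$ visits $s'$ within $H$ steps
with probability at least $1/2$. Hence the probabilities of being at
$s'$ at times $0,\ldots,H$ sum to at least $1/2$. If the phases agree,
only multiples of $c$ contribute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $H=2N^5$, and let $\rho$ be the law of the random word in
Lemma~\ref{lem:hit}. An expert $e$ consists of an automaton of size at
most $N$ and an action $x$. The number $E$ of experts satisfies
$\ln E\le(N^2+2)\ln N$. Play arbitrarily for $N$ rounds, and divide the
rest into blocks of length $\tau=H\lceil T^{1/3}\rceil$.

Consider a block that starts after round $t$. Call $w$ \emph{good} for
$e$ if, in the automaton of $e$, the words $X_{1:t}w$ and $x^{t+|w|}$
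lead to the same state. Since $t\ge N$, the trajectory of $x$ is
already on a cycle, of some length $c\le N$. Apply Lemma~\ref{lem:hit}
to this automaton, with the target $(q_0x^t,t\bmod c)$. It shows that
good words have $\rho$-probability at least $1/(2H+2)$.

The advice $\xi_e$ is the law of $(w,x)$, where $w$ is drawn from
$\rho$ conditioned on being good. The arm $(w,x)$ means: play $w$, and
then $x$ until the block ends. We have
\[
\sum_{(w,x)}\max_e\xi_e(w,x)\le M:=K(2H+2).
\]
We run Exp4 \cite{Auer}, with the analysis of \cite{MS}. Given weights
$p$, draw an arm $i$ from $\xi=\sum_ep_e\xi_e$, observe the average
loss $y$ of the block, and set $\widehat y_e=y\,\xi_e(i)/\xi(i)$. Then
$\ip{p}{\widehat y}=y$. Conditionally on the past,
$\E\ip{p}{\widehat y^2}\le M$, and $\E\,\widehat y_e$ is the expected
average loss of following $e$ in this block. Exponential weights with
rate $\beta$ satisfies, on every sample path,
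\[
\sum_{\text{blocks}}\bigl(\ip{p}{\widehat y}-\widehat y_e\bigr)
\le\frac{\ln E}{\beta}+\frac\beta2\sum_{\text{blocks}}\ip{p}{\widehat y^2}.
\]
Let $e$ consist of the true automaton and the best constant action.
Whatever the past, following $e$ gives the losses of that action on all
but $H$ rounds of the block. Optimizing $\beta$, we obtain
\[
\E[R_T]\le\sqrt{2M\tau T\ln E}+HT/\tau+N+\tau=\Ocal(N^7T^{2/3}).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:control}}\label{app:control}

Fix $c\in\Pcal$, let $H=2N^3c^2$, and let $\alpha$ be as in
Lemma~\ref{lem:hit}. Call a state of phase $0$ \emph{parked} if $a^c$
fixes it. Since $P$ divides $c$, the word $a^{Nc}$ takes every state of
phase $0$ to a parked state. From a parked state the player can
\emph{wait} any multiple of $c$ rounds, by playing $a$, and end in the
same state.

To \emph{scramble}, play $a$ until the phase is $0$. Then play
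$b=\lceil\ln(2T)/\alpha\rceil$ independent random words, whose lengths
are uniform multiples of $c$ in $[0,H]$. Then play $a^{Nc}$, and wait
until $bH+Nc$ rounds have passed since the first of the random words
began. Each random word induces the same Markov kernel on the states of
phase $0$, and all its entries are at least $\alpha$. It therefore
contracts total variation by a factor $1-\alpha$. So a scramble ends at
a predetermined time in a parked state, whose law is within $1/(2T)$ of
a fixed distribution $\sigma$.

For each two classes, fix a shortest word leading from the first to the
second. Its length is less than $Nc$. Let $w(s,C)$ be the word for the
class of $s$ and the class $C$.

$\textsc{Visit}(C,x,t)$ scrambles, reaching some state $s$. It then
waits, plays $w(s,C)$ so that this word ends on round $t-1$, and plays
$x$. The wait is a multiple of $c$ because $C$ has phase $r(t)$. We let
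$\nu_C$ be the law of $s\,w(s,C)$ when $s$ has law $\sigma$.

$\textsc{Follow}(c,C,v)$ scrambles, reaching $s$. It then waits $cY$
rounds, plays $w(s,C)$, and repeats $v$. Here $Y$ is a sum of
$\lceil\log_2(2T)\rceil$ independent uniform elements of
$\{1,\ldots,N\}$. For each $k\le N$, each summand gives mass at least
$1/(2k)$ to every residue modulo $k$. Hence $Y\bmod k$ is within
$1/(2T)$ of uniform.

Given $s$, the states $s\,w(s,C)v^j$ with $j\ge N$ run through a cycle
in $C$ of length at most $N$. Consider a fixed time, divisible by $c$,
by which $N$ repetitions are surely complete. The number of completed
repetitions is a function of $s$ minus $Y$. So, given $s$, the state at
this time is within $1/(2T)$ of uniform on the cycle. We let
$\nu_\gamma$ be the mixture of these uniform distributions when $s$ has
law $\sigma$. The claim for the other phases follows by applying a
prefix of $v$. All preparation times are polynomial, and we choose $D$
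to exceed each of them by at least $N^2P+1$. \qed

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

Fix $c\in\Pcal$. We first show how to measure $\Lambda_I$ along one path.

\begin{lemma}\label{lem:read}
Let $h$ be a word whose length is divisible by $c$. Put
\[
g=ha^{Nc},\qquad d=(N^2+1)|g|,\qquad \zeta=\ln(2N^2dT),\qquad
\eta=18d^2N^2\sqrt{\zeta|I|},
\]
and suppose that $|I|\ge d$. An efficient procedure that acts only
during $I$ returns numbers $y_1,\ldots,y_{|h|}$ and a word $w$. With
probability at least $1-T^{-2}$, there is a state $s^*$ of phase $0$
such that
\[
\bigl|y_i-\Lambda_I(s^*h_{1:i-1},h_i)\bigr|\le\eta\quad\text{for all }i,
\]
and the state at the end of $I$ is $s^*hw$.
\end{lemma}

\begin{proof}
Play $a$ until the phase is $0$, and let $s_0$ be the resulting state.
Then play $g^N$. This takes at most $d$ rounds. From then on we only
play copies of $g$ and wait. Every copy ends in a parked state, so the
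state after $j$ copies is $s_j=s_0g^j$, whatever the waits. For
$j\ge N$ this sequence is periodic, with some period $k^*\le N$. Let
$s^*$ be the common value of $s_j$ for the multiples $j\ge N$ of $k^*$.
Then $s_j=s^*g^j$ for all $j\ge N$, which gives the word $w$.

Let $\Tcal$ be the set of multiples $t$ of $c$ with
$\{t-d+1,\ldots,t+d\}\subseteq I$. Mark each multiple of $c$ in $I$
independently with probability $1/d$, and give it an independent
uniform \emph{color} in $\{1,\ldots,N^2\}$. Call $t\in\Tcal$
\emph{active} if it is the only marked time in $(t-d,t]$. Active times
are at least $d$ apart. Each $t\in\Tcal$ is active and has a given
color with the same known probability $p\ge1/(3dN^2)$.

After an active time $t$ of color $k$, play fewer than $k$ copies of
$g$, so that the total number of copies becomes divisible by $k$. Wait
until time $t+N^2|g|$, and play one more copy, the \emph{measured} one.
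It ends at time $t+d$. Let $y_i^{(k)}$ be $1/p$ times the sum of the
losses at position $i$ of the measured copies of color $k$.

For $q\in Q$, $x\in\Acal$, $i\le|h|$ and $k\le N^2$, consider
\begin{equation}\label{eq:sum}
\frac1p\sum_{t\in\Tcal}\Ind{t\text{ is active with color }k}\;
\ell_{t+N^2|g|+i}(q,x).
\end{equation}
Its mean is the sum of $\ell_{t'}(q,x)$ over the rounds $t'\in I$ with
$t'\equiv i\pmod c$, except for at most $3d$ rounds near the ends of
$I$. Terms whose indices $t$ are congruent modulo $d$ are independent.
By Hoeffding's inequality, the sum over one residue class, without the
factor $1/p$, deviates from its mean by more than $\sqrt{\zeta|I|}$
with probability at most $2e^{-2\zeta}$. There are at most $N^4d^2$
choices of $q,x,i,k$ and a residue. So with probability at least
$1-T^{-2}$, each sum (\ref{eq:sum}) is within
$(d/p)\sqrt{\zeta|I|}+3d\le\eta/3$ of the corresponding full sum over $I$.

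Assume this event. If $k^*$ divides $k$, all measured copies of color
$k$ start at $s^*$. Then $y^{(k)}$ has error at most $\eta/3$ in every
coordinate. Return $y^{(k)}$ for any $k\le N$ such that
\[
\|y^{(k)}-y^{(kk')}\|_\infty\le2\eta/3\quad\text{for all }k'\le N.
\]
The value $k^*$ passes this test. Any value that passes has error at
most $\eta$, as we see by taking $k'=k^*$.
\end{proof}

We now describe $\textsc{Probe}(c,I)$. For each $c$ it keeps a word
$u$, initially empty, and a set $Z$ of words, initially $\Acal$. The
length of $u$ is always divisible by $c$.

\paragraph{The word to be measured.}
Let $V$ consist of the empty word and
$\lceil\ln(N^2cT^2)/\alpha\rceil$ independent random words from
Lemma~\ref{lem:hit}, with $H=2N^3c^2$. By a union bound over pairs of
states, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:cover}
\{sv:v\in V\}=S_c\quad\text{for every state $s$ of phase }0.
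\end{equation}
The set $\Wcal$ of \emph{queries} consists of the words $vz$ and $vxz$,
for $v\in V$, $x\in\Acal$ and $z\in Z$. Each query is padded with fewer
than $c$ letters $a$, to a length divisible by $c$. Let
$J_0=\lceil|\Wcal|\ln(N^2|\Wcal|T^2)\rceil$ and $J=2N^2J_0$. Draw
independent uniform queries $w_1,\ldots,w_J$, and set
\[
h=(uw_1)(uw_2)\cdots(uw_J).
\]
We call the factors $uw_j$ \emph{segments}.

Fix a state from which $h$ is read, a state $s$ of phase $0$, and a
query. Whether segment $j$ starts at $s$ is determined before $w_j$ is
drawn. So the probability that at least $J_0$ segments start at $s$,
and none of them uses the given query, is at most
$(1-1/|\Wcal|)^{J_0}$. Hence, with probability at least $1-T^{-2}$, the
following holds when $h$ is read from any state of phase $0$:
\begin{equation}\label{eq:complete}
\text{if at least $J_0$ segments start at a state, then these segments use every query.}
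\end{equation}
If $|I|<d$, the probe plays arbitrarily and changes nothing. Otherwise
it applies Lemma~\ref{lem:read} to $h$. The call \emph{fails} if
(\ref{eq:cover}), (\ref{eq:complete}) or the conclusion of that lemma
is false. This has probability at most $3/T^2$. Assume that the call
does not fail.

\paragraph{Rounding.}
The function $\Lambda_I$ takes at most $N^2c$ values. Let
$\theta=5(N^2c+1)\eta$, and consider the grids $5j\eta+\theta\mathbb Z$
for $j=0,\ldots,N^2c$. Each value of $\Lambda_I$ is within $2\eta$ of
at most one grid. So some grid is at distance more than $\eta$ from
every $y_i$. Choose such a grid, with offset $o$, and define the
\emph{labels}
\[
\lambda(s,x)=\bigl\lfloor(\Lambda_I(s,x)-o)/\theta\bigr\rfloor .
\]
Then $\lfloor(y_i-o)/\theta\rfloor=\lambda(s^*h_{1:i-1},h_i)$. Thus the
player knows the exact labels along the path of $h$ from $s^*$.

\paragraph{The update.}
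The \emph{signature} of a segment is the sequence of labels along its
prefix $u$. It is a function of the state at which the segment starts,
so there are at most $N$ signatures. Keep only the segments with a most
frequent signature. There are at least $2NJ_0$ of them, so at least
$J_0$ of them start at a common state $s^\circ$. Put $b=s^\circ u$.

\emph{Case 1: two kept segments have the same query $w$, but different
labels along $w$.} Replace $u$ by $uw$, and stop.

Otherwise, by (\ref{eq:complete}), the kept segments reveal the labels
along every query read from $b$. For $s\in S_c$, let $\row(s)$ consist
of the phase of $s$ and the labels along each $z\in Z$ read from $s$.
The player knows $\row(bv)$ and $\row(bvx)$ for all $v\in V$ and
$x\in\Acal$.

\emph{Case 2: $\row(bv)=\row(bv')$ but $\row(bvx)\ne\row(bv'x)$, for
some $v,v'\in V$ and $x\in\Acal$.} The last two rows have the same
phase, so they differ at some $z\in Z$. Add $xz$ to $Z$, and stop.

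\emph{Case 3: neither of the above holds.} By (\ref{eq:cover}), every
state has the form $bv$. So equality of rows is preserved by every
action, on all of $S_c$, and the player knows the resulting quotient
automaton.

He must also find the row of the current state. Suppose that a kept
segment starts at a state $s$ at which at least $J_0$ segments start.
Then $\row(su)=\row(b)$, by (\ref{eq:complete}) and because Case 1 does
not hold. Fewer than $NJ_0$ kept segments start at other states, and
they form a strict minority. For each kept segment, assume that the row
after its prefix $u$ is $\row(b)$, and run the quotient automaton to
the end of $h$. The majority answer is $\row(s^*h)$. The word returned
by Lemma~\ref{lem:read} then gives the current row.

Finally, replace $M_c$ by its common refinement with equality of rows.
Since $S_c$ is strongly connected, the new quotient is the part of the
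product of the two quotients that is reachable from the current pair.
It is a model, and it can be computed efficiently.

\paragraph{Counting updates.}
For states $s,s'$ and a word $w$, let
\[
\Pi(s,s',w)=\bigl\{(sw_{1:i-1},\ s'w_{1:i-1},\ w_i):\ 1\le i\le|w|\bigr\},
\]
and consider the two potentials
\[
\sum_{s,s'\in S_c}\bigl|\Pi(s,s',u)\bigr|
\qquad\text{and}\qquad
\sum_{s,s'\in S_c}\Bigl|\bigcup_{z\in Z}\Pi(s,s',z)\Bigr| .
\]
They do not involve the losses, they never decrease, and each is at
most $U_c=(Nc)^4N$.

In Case 1, let $s$ and $s'$ be the states at which the two segments
start. Every $(q,q',x)\in\Pi(s,s',u)$ satisfies
$\lambda(q,x)=\lambda(q',x)$, and some triple in $\Pi(s,s',uw)$ does
not. So the first potential increases. In Case 2, the same argument
with $s=bv$ and $s'=bv'$ shows that the second potential increases.
Case 3 strictly refines $M_c$ at most $Nc$ times. In total, at most
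$U=\sum_{c\in\Pcal}(2U_c+Nc)$ calls change $u$, $Z$ or a model.

It follows that $|Z|\le N+U_c$, and that each word in $Z$ has length at
most $U_c+1$. So the number and the lengths of the queries are
polynomial. The word $u$ is a concatenation of at most $U_c$ queries.
Hence $|h|$ and $d$ are bounded by a fixed polynomial, and we can
choose a polynomial $B$ such that $B^2\ge d$ and
$\theta\le B\sqrt{|I|}$ in every call.

Now suppose that $(c,I)$ is hot. Since $\Delta_c(I)\le|I|$, we have
$|I|>B^2\ge d$, so the measurement takes place. There are $s\sim s'$
and $x$ with $|\Lambda_I(s,x)-\Lambda_I(s',x)|>\theta$, and thus
$\lambda(s,x)\ne\lambda(s',x)$. As $x\in Z$, the rows of $s$ and $s'$
differ. So if Case 3 occurs, it strictly refines $M_c$. Every call on a
hot pair is therefore among the at most $U$ calls counted above.

After a failure, one of the size bounds may be exceeded, or a step may
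be undefined. If this happens, the player plays $a$ until the game
ends. The running time is then polynomial per round, on average over
the rounds, on every sample path. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a frame \emph{clean} if no probe failed in an earlier frame. This
is determined when the frame starts. Frames that are not clean
contribute at most $T\cdot3\tau/T^2\le3$ to the expected regret. All
sums below range over clean frames and their rounds. The models are
fixed within each frame.

\paragraph{Three losses for a loop.}
For a loop $\gamma=(c,C,v)$ and $r=r(t)$, define
\[
F_t(\gamma)=\sum_s\nu_\gamma(s)\,\ell_t(sv_{1:r},v_{r+1}),
\qquad
G_t(\gamma)=\sum_s\nu_{Cv_{1:r}}(s)\,\ell_t(s,v_{r+1}).
\]
The player pays $F_t$ and estimates $G_t$.

Fix the best comparator sequence, which is not random, and let
$\ell_t^*$ be its loss on round $t$. After $N+N^2$ rounds its states
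and actions are periodic, with a period at most $N^2$. They are
therefore also periodic with some period $c^*\in\Pcal$. So there are a
state $s^\dagger\in S_{c^*}$ of phase $0$ and a word
$v^*\in\Acal^{c^*}$ such that $s^\dagger v^*=s^\dagger$ and
\[
\ell_t^*=\ell_t(s^\dagger v^*_{1:r(t)},v^*_{r(t)+1})
\quad\text{for }t>N+N^2.
\]
Let $\gamma_t^*$ be the loop formed by $c^*$, the class of $s^\dagger$
in the model in force on round $t$, and $v^*$.

Each of these three losses has the following form: at phase $r$, it
averages $\ell_t(\cdot,v_{r+1})$ over a distribution on $Cv_{1:r}$ that
stays the same throughout the frame. For the same loop, the sums of two
such losses over an interval $J$ of the frame differ by at most
$c\,\Delta_c(J)$. For a frame $\Phi$, let
\[
\varepsilon_\Phi=\max\bigl\{c\,\Delta_c(J):\ c\in\Pcal,\ J\subseteq\Phi\text{ an interval}\bigr\}.
\]
Then
\begin{equation}\label{eq:comp}
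\sum_tG_t(\gamma_t^*)\le\sum_t\ell_t^*+\sum_\Phi\varepsilon_\Phi+N+N^2 .
\end{equation}

\paragraph{The player's loss.}
Let $p_t$ be the distribution of Hedge in the slot that contains $t$.
Hedge is not updated in reserved slots. A probe on $I$ reserves
$\max\{|I|,\tau\}$ rounds. By (\ref{eq:select}), the expected number of
reserved rounds in a frame is at most
$\tau+\frac14\sum_{2^j\le\tau^2}2^{j/2}\le2\tau$. In any other slot,
Lemma~\ref{lem:control} shows that all but $3D$ rounds have expected
loss within $1/T$ of $F_t(\gamma)$, where $\gamma$ is the loop drawn.
There are $\tau^2$ slots, so
\begin{equation}\label{eq:play}
\E\sum_tf_t(X_{1:t})\le\E\sum_t\ip{p_t}{F_t}+(3D+3)\tau^2 .
\end{equation}

\paragraph{The regret of Hedge.}
The estimates lie in $[0,N^4]$. Consider a slot that is not reserved,
and condition on the past. By Lemma~\ref{lem:control}, every loop
$\gamma$ satisfies
\[
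\Bigl|\tau\,\E\,\ghat(\gamma)-\sum_{t\in\text{slot}}G_t(\gamma)\Bigr|\le D+1 .
\]
There are at most $\Gamma=N^{3+N^2P}$ loops. Hedge is started at most
$U+1$ times, and $\gamma_t^*$ does not change between restarts. With
rate $\beta$ and losses in $[0,N^4]$, a run of $k$ slots has regret at
most $\beta^{-1}\ln\Gamma+\beta N^8k/8$ on every sample path. We sum
this over the runs, multiply by $\tau$ and take expectations. Adding
the bias and the reserved rounds gives
\begin{equation}\label{eq:hedge}
\E\sum_t\bigl(\ip{p_t}{G_t}-G_t(\gamma_t^*)\bigr)
\le\bigl((U+1)N^4\ln\Gamma+N^4+2D+4\bigr)\tau^2 .
\end{equation}

\paragraph{From estimated losses to paid losses.}
Fix a frame $\Phi$, and let $p^{(j)}$ be the distribution in its $j$th
slot. Our learning rate ensures that $p^{(j+1)}\ge e^{-1/\tau}p^{(j)}$,
and so $\|p^{(j+1)}-p^{(j)}\|_1\le2/\tau$. Let $A_j$ be the sum of
$F_t-G_t$ over the first $j$ slots of $\Phi$. Then
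$\|A_j\|_\infty\le\varepsilon_\Phi$, and summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t\in\Phi}\ip{p_t}{F_t-G_t}
=\ip{p^{(\tau)}}{A_\tau}+\sum_{j<\tau}\ip{p^{(j)}-p^{(j+1)}}{A_j}
\le3\varepsilon_\Phi .
\end{equation}

\paragraph{The unexplained loss.}
It remains to bound $\E\sum_\Phi\varepsilon_\Phi$. We claim that every
dyadic interval $I\subseteq\Phi$ satisfies
\[
\Delta_c(I)\le B\sqrt{|I|}
+2B\sum_{\substack{I'\subseteq I\text{ dyadic}\\(c,I')\text{ hot}}}\sqrt{|I'|}.
\]
If $(c,I)$ is not hot, this holds by definition. If it is hot, then
$|I|>1$. Since $\Delta_c$ is subadditive, we apply induction to the two
halves of $I$. Their first terms sum to $\sqrt2B\sqrt{|I|}$, which the
term $I'=I$ covers. This proves the claim.

Let $W_\Phi$ be the sum of $\sqrt{|I|}$ over all hot pairs $(c,I)$ with
$I\subseteq\Phi$ dyadic. Any interval $J\subseteq\Phi$ is a disjoint
union of dyadic intervals, with at most two of each length. The square
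roots of their lengths sum to at most $7\tau$. Hence
\[
\varepsilon_\Phi\le N^2P\,(7B\tau+2BW_\Phi).
\]
The quantity $W_\Phi$ is determined when $\Phi$ starts. By
(\ref{eq:select}), the pair selected in $\Phi$ is hot with conditional
probability exactly $W_\Phi/(4N^2\tau^2)$. By Lemma~\ref{lem:probe}, at
most $U+1$ clean frames select a hot pair, where we allow for one final
call that fails. Thus $\E\sum_\Phi W_\Phi\le4N^2(U+1)\tau^2$, and
\begin{equation}\label{eq:eps}
\E\sum_\Phi\varepsilon_\Phi\le N^2PB\bigl(7+8N^2(U+1)\bigr)\tau^2 .
\end{equation}

Combining (\ref{eq:comp})--(\ref{eq:abel}), we bound $\E[R_T^*]$ by
$4\,\E\sum_\Phi\varepsilon_\Phi$ plus a polynomial multiple of
$\tau^2$. By (\ref{eq:eps}), the first term is also a polynomial
multiple of $\tau^2=T^{2/3}$. \qed

\end{document}
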